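# Signal-dependent and worst-case error bounds for non-convex relaxed ℓ_q analysis minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the recovery of a signal $x$ whose tight frame coefficients $\theta=D^*x$ are sparse or compressible, by relaxed analysis minimization with the penalty $\lambda\|z\|_q^q$, $0<q\le1$. We assume the $\ell_q$ robust $D$-null space property with any constant below one, or the D-RIP condition $\delta_{2k}<\delta^*(q)$, where $\delta^*(q)$ is the threshold of Zhang and Li. We prove an error bound in which a large coefficient contributes a bias of order only $\lambda|\theta_i|^{q-1}$. Under the D-RIP, and for a large enough relaxation weight, it has three consequences. First, if $\|D^*A^*w\|_\infty\le\eta$, $\|w\|_2\le\varepsilon$ and $\sqrt k\eta\le\varepsilon$, the optimally tuned worst-case error over $k$-sparse $\theta$ has the exact order $(\sqrt k\eta)^{q/(2-q)}\varepsilon^{(2-2q)/(2-q)}$. Second, for $q<1$, Gaussian noise and $\lambda$ above a noise threshold, we determine the order of the coefficient risk at each $k$-sparse $\theta$, up to an additive noise term. The constants are dimension-free for orthonormal $D$. Third, for sparse $\theta$ a signal-dependent upper bound also holds after finitely many steps of alternating minimization from a suitable starting point.

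**Key words.** Compressed sensing; Tight frame; Non-convex relaxed $\ell_q$ minimization; D-RIP; Oracle inequality; Alternating minimization.

## 1 Introduction

Compressed sensing seeks an unknown $x\in\mathbb R^n$ from a matrix $A\in\mathbb R^{m\times n}$ and the data

$$b=Ax+w,\tag{1.1}$$

where $w$ is noise. Often $x$ is not sparse itself, but $\theta=D^*x$ is nearly sparse for a tight frame $D\in\mathbb R^{n\times p}$, that is, a matrix with $DD^*=I$. The usual hypothesis on $A$ is then the following.

**Definition 1.1.** *(D-RIP [2]). The constant $\delta_k$ is the least $\delta\ge0$ such that every $k$-sparse $u\in\mathbb R^p$ obeys*

$$(1-\delta)\|Du\|_2^2\le\|ADu\|_2^2\le(1+\delta)\|Du\|_2^2.$$

For $0<q\le1$ and $\lambda,\rho>0$ we study the relaxed model

$$\min_{\tilde x,z}\ F(\tilde x,z):=\lambda\|z\|_q^q+\frac12\|A\tilde x-b\|_2^2+\frac\rho2\|D^*\tilde x-z\|_2^2,\tag{1.2}$$

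together with its counterpart for $\rho=\infty$,

$$\min_{\tilde x}\ \lambda\|D^*\tilde x\|_q^q+\frac12\|A\tilde x-b\|_2^2.\tag{1.3}$$

For $q=1$, the model (1.2) is due to Tan et al. [3]. Sufficient conditions for its stability include $\delta_{2k}<0.1907$ [3], $\delta_{2k}<0.2$ [4] and $\delta_{tk}<\sqrt{(t-1)/(t+8)}$ [5]. For the ordinary LASSO, R. Y. Zhang [6] recently obtained the error $O(\sqrt k\lambda)$ for $\lambda\gtrsim\|A^*w\|_\infty$ under the sharp RIP conditions of every order.

Huang, Zhang, Liu and Wang [1] proposed the case $q<1$. They display the penalty as $\|z\|_q$, but their proofs use $\|z\|_q^q$, and we follow the proofs. They assume $\|D^*A^*w\|_\infty\le\lambda/2$, together with either a null space constant below $3^{1-2/q}$ or $\delta_{2k}<1/(1+3^{1/q}\sqrt2)$. For equality constrained $\ell_q$ minimization with $D=I$, the optimal threshold $\delta^*(q)$ is much larger. Zhang and Li [7] proved its sufficiency, and the obstruction goes back to Davies and Gribonval [8].

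For (1.3) with $D=I$, Zhang and Zhang [9] bound global minimizers under a null consistency condition on the noise. Under $q$-restricted eigenvalue conditions, the bounds of [10, 11] have order $\sqrt k\lambda^{1/(2-q)}$, however large the coefficients are. Hu et al. [10] also obtain a smaller, signal-dependent bound along one path of local minimizers, for noiseless data and small $\lambda$. Feng and Zhang [12] prove faster rates for partially strong signals, using concave penalties with finite slope at zero and an $\ell_1$ restricted eigenvalue condition.

Our main result, Theorem 2.2, is a signal-dependent bound for all global and approximate minimizers of (1.2). It holds for all $\lambda$, $\rho$ and $w$, under any null space constant below one or under $\delta_{2k}<\delta^*(q)$. The threshold is that of [7]; the new content is the size of the error.

- Theorem 2.3 determines the worst-case error under bounded noise when $\rho\ge p/k$. It also shows that [1, Theorem 2.3] cannot hold as stated for (1.2) with $q<1$.
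- Theorem 2.6 treats Gaussian noise with $q<1$, $\rho\ge\max\{1,\|A\|^2\}$ and $\lambda$ above a noise threshold. It gives an upper bound for compressible signals and a matching lower bound at each sparse signal above a noise floor. For redundant frames, the constants in the two-sided bound may depend on $\rho$ and on the norms of the frame vectors.
- Theorem 2.8 treats the iterates of alternating minimization for sparse $\theta$, given a starting point with a small objective value. One of its constants depends on $\rho$.

Throughout, $1\le k\le p$. The columns of $D$ are $D_i$, and $\|A\|$ is the spectral norm. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. We write

$$\tau=\lambda^{\frac1{2-q}},\qquad \omega=\frac q{2-q},\qquad \|v\|_{(k)}=\max\{\|v\|_2,\ k^{\frac12-\frac1q}\|v\|_q\}.$$

Let $a\in(0,1)$ be the unique root of $2a^q+qa^2=2-q$, and put

$$\delta^*=\delta^*(q)=\frac{a^q}{2-q-a^q}.$$

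The pair $(\hat x,\hat z)$ is any global minimizer of (1.2), chosen measurably if $w$ is random. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

Section 2 states the results, Section 3 collects the lemmas, and Section 4 contains the proofs.

## 2 Main results

As in [13], we first eliminate $\tilde x$. Define

$$W=(I+AA^*/\rho)^{-1/2},\qquad \Phi u=\big(WADu,\ \sqrt\rho\,(u-D^*Du)\big),\qquad r=(Ww,0).$$

Let $x(z)$ minimize $F(\cdot,z)$. By Lemma 3.1,

$$G(z):=F(x(z),z)=\lambda\|z\|_q^q+\tfrac12\|\Phi(z-\theta)-r\|_2^2,\tag{2.1}$$

$$\|x(z)-x\|_2\le\|z-\theta\|_2+\|A^*w\|_2/\rho.\tag{2.2}$$

Since $\hat x=x(\hat z)$, it is enough to estimate $\hat z-\theta$.

**Definition 2.1.** *The relaxed $\ell_q$ null space property (relaxed NSP) holds with constants $\beta>0$ and $0<\gamma<1$ if, for all $u\in\mathbb R^p$ and $|T|\le k$,*

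$$\|u_T\|_2\le\beta\|\Phi u\|_2+\gamma k^{\frac12-\frac1q}\|u_{T^c}\|_q.\tag{2.3}$$

*The $\ell_q$ D-NSP is the same inequality for the vectors $u=D^*h$, with $\|Ah\|_2$ in place of $\|\Phi u\|_2$.*

For every $\rho$, the relaxed NSP follows from the $\ell_q$ D-NSP with any constant below one (Lemma 3.2). It also follows from $\delta_{2k}<\delta^*(q)$ (Lemma 3.3).

Put $\kappa=q(1-\gamma^q)/4$. For an index set $S$, define the noise level and the bias by

$$\mathcal N_S=\sup_v\Big\{\langle r,\Phi v\rangle-\tfrac18\|\Phi v\|_2^2-\kappa\lambda\|v_{S^c}\|_q^q\Big\},\qquad B_S(f)=\lambda\Big(\sum_{i\in S,\ f_i\ne0}|f_i|^{2q-2}\Big)^{1/2}.$$

One always has $0\le\mathcal N_S\le2\|w\|_2^2$. This quantity is a quantitative form of the null consistency in [9], with no penalty on $S$.

**Theorem 2.2.** *Assume the relaxed NSP. Let $f\in\mathbb R^p$, $|S|\le k$ and $\Delta\ge0$, and set*

$$U=\mathcal N_S+2\|\Phi(\theta-f)\|_2^2+2\lambda\|f_{S^c}\|_q^q+\Delta.$$

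*Every $z$ with $G(z)\le G(f)+\Delta$ satisfies*

$$\|z-f\|_{(k)}\le C\Big[\min\big\{\beta^2B_S(f),\ \sqrt k(\beta^2\lambda)^{\frac1{2-q}}\big\}+\beta\sqrt U+k^{\frac12-\frac1q}(U/\lambda)^{\frac1q}\Big],\tag{2.4}$$

*where $C$ depends only on $q$ and $\gamma$. In particular, (2.4) holds for $z=\hat z$ with $\Delta=0$ and every choice of $f$ and $S$.*

We next consider the noise model of [1], supplemented by a Euclidean bound:

$$\|D^*A^*w\|_\infty\le\eta,\qquad\|w\|_2\le\varepsilon,\qquad0<\sqrt k\eta\le\varepsilon.\tag{2.5}$$

The last condition can always be met by enlarging $\varepsilon$. Set $\lambda_*=\eta^q(\varepsilon^2/k)^{1-q}$.

**Theorem 2.3.** *Let $0<q\le1$ and $0<\delta<\delta^*(q)$. Assume $\delta_{2k}\le\delta$, $\rho\ge p/k$ and (2.5). All constants below depend only on $q$ and $\delta$.*

*(a) If $\lambda\ge C_0\lambda_*$ and $T$ indexes the $k$ largest entries of $\theta$ in magnitude, then*

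$$\|\hat x-x\|_2\le C\big(\sqrt k\lambda^{\frac1{2-q}}+k^{\frac12-\frac1q}\|\theta_{T^c}\|_q\big).\tag{2.6}$$

*If in addition $\theta$ is $k$-sparse, then $\|\hat x-x\|_2\le C(\sqrt k\eta+B_T(\theta))$.*

*(b) Fix $k,\eta,\varepsilon$. Let $\operatorname{err}(\lambda)$ be the supremum of $\|\hat x-x\|_2$ over all dimensions, all $D,A,\rho,w$ satisfying the assumptions, all $x$ with $k$-sparse $\theta$, and all minimizers. Then*

$$\operatorname{err}(\lambda)\asymp\begin{cases}k^{\frac12-\frac1q}(\varepsilon^2/\lambda)^{\frac1q},&\lambda\le c_0\lambda_*,\\[2pt] \sqrt k\lambda^{\frac1{2-q}},&\lambda\ge C_0\lambda_*,\end{cases}\qquad\quad \inf_{\lambda>0}\operatorname{err}(\lambda)\asymp(\sqrt k\eta)^{\frac q{2-q}}\varepsilon^{\frac{2-2q}{2-q}}.$$

*(c) If instead $\delta^*(q)<\delta<1$ and $k$ is large, there is a matrix with $\delta_{2k}\le\delta$ for $D=I$ whose noiseless error is unbounded over $k$-sparse signals, for every fixed $\lambda$ and $\rho$.*

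**Remark 2.4.** Let $q<1$, fix $\lambda=2\eta$ and let $\varepsilon\to\infty$. Then eventually $\lambda\le c_0\lambda_*$. The example proving (b) has $x=0$, fixed $p$ and $\rho$, an arbitrarily small prescribed bound on $\delta_{2k}$, and an error tending to infinity. The right side of the estimate in [1, Theorem 2.3] stays bounded. Thus $\|D^*A^*w\|_\infty$ alone cannot control the error of (1.2) when $q<1$.

**Remark 2.5.** The bound (2.6) contains neither $\|D^*D\|_{1,1}$ nor a relaxation term. The relaxation term in [1] has order $\sqrt k(p/k)^{1/q}(\lambda/\rho)^{1/(2-q)}$, which falls to $\sqrt k\tau$ only when $\rho\gtrsim(p/k)^{2/q-1}$. Table 2.1 compares the conditions on $A$.

| $q$ | Threshold in [1] | $\delta^*(q)$ |
|---|---|---|
| 0.2 | 0.0029 | 0.9438 |
| 0.5 | 0.0728 | 0.8576 |
| 0.8 | 0.1519 | 0.7685 |
| 0.9 | 0.1726 | 0.7380 |
| 1 | 0.1907 | 0.7071 |

Table 2.1: Thresholds for $\delta_{2k}$, rounded.

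Under Gaussian noise the error can be determined signal by signal. Zero coefficients contribute zero to the sums below.

**Theorem 2.6.** *Let $0<q<1$, $\delta_{2k}\le\delta<\delta^*(q)$ and $\rho\ge\max\{1,\|A\|^2\}$. Let $w\sim N(0,\sigma^2I)$ with $\sigma\ge0$. Suppose $1\le j\le k$ and $\tau\ge C_0\sigma\sqrt{\log(ep/j)}$, where $C_0=C_0(q,\delta)$ is large enough.*

*(a) If $\sum_i\min\{\rho\theta_i^2,\lambda|\theta_i|^q,\tau^2\}\le k\tau^2$, as holds for every $k$-sparse $\theta$, then*

$$\mathbb E\|\hat z-\theta\|_2^2\le C(q,\delta)\Big(j\sigma^2+\sum_i\min\big\{\rho\theta_i^2,\ \lambda|\theta_i|^q,\ \sigma^2+\lambda^2|\theta_i|^{2q-2}\big\}\Big).$$

*Moreover, $\mathbb E\|\hat x-x\|_2^2\le2\mathbb E\|\hat z-\theta\|_2^2+4n\sigma^2/\rho^2$.*

*(b) Suppose $\|\Phi u\|_2^2\le\Gamma\|u\|_2^2$ for all $k$-sparse $u$, and $\|D_i\|_2^2\ge1/\Gamma$ for all $i$. For $k$-sparse $\theta$, put*

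$$\mathcal R(\theta)=\sum_i\min\big\{\theta_i^2,\ \sigma^2+\lambda^2|\theta_i|^{2q-2}\big\}.$$

*Then $\mathbb E\|\hat z-\theta\|_2^2\le C(\mathcal R(\theta)+j\sigma^2)$, and*

$$\mathbb E\|\hat z-\theta\|_2^2\asymp\mathcal R(\theta)\qquad\text{whenever }\mathcal R(\theta)\ge j\sigma^2.\tag{2.7}$$

*These constants depend only on $q,\delta,\Gamma$.*

**Remark 2.7.** One may take $\Gamma=2$ for orthonormal $D$, and $\Gamma=\max\{\rho,\max_i\|D_i\|_2^{-2}\}$ for any tight frame without zero columns. For $\sigma=0$, (2.7) gives the order of the error of every global minimizer for every $\lambda$. The comparable bound in [10] is local and requires small $\lambda$.

For $\sigma>0$, take $j=k$ and a $k$-sparse $\theta$ whose nonzero entries exceed $\tau(\tau/\sigma)^{1/(1-q)}$ in magnitude. Part (a) then gives the coefficient risk $O(k\sigma^2)$ for every tight frame, with no logarithmic factor. The bias of the LASSO prevents this rate even for large signals [14].

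Global minimizers may be hard to find. The model (1.2) is designed for the iteration

$$x^{l-1}=x(z^{l-1}),\qquad z^l\in\arg\min_zF(x^{l-1},z),\qquad l\ge1,\tag{2.8}$$

which alternates a linear solve with scalar thresholding.

**Theorem 2.8.** *Let $\theta$ be $k$-sparse with support $T$.*

*(a) Assume the relaxed NSP, $\mathcal N_T\le k\tau^2$ and $G(z^0)\le G(\theta)+Kk\tau^2$ with $K\ge0$. Choose $l\in\{1,\dots,J\}$ minimizing $\|x^l-x^{l-1}\|_2$ in (2.8). Then*

$$\|z^l-\theta\|_2^2\le C(q)(1+\beta^2)\mathcal N_T+C'\Big(\sum_i\min\{\theta_i^2,\lambda^2|\theta_i|^{2q-2}\}+\frac{k\tau^2}J\Big),$$

*where $C'$ depends only on $q,\beta,\gamma,\rho,K$.*

*(b) Assume the setting of Theorem 2.6 with $j=k$ and $\delta<1/\sqrt2$. Solve the convex problem (1.2) with $(q,\lambda)$ replaced by $(1,\tau)$, and let $z^0$ retain the $k$ largest entries of its $z$-component. With probability at least $1-2e^{-k}$, the hypotheses of (a) hold with $\beta\le C$, $K=C\rho$ and $\mathcal N_T\le48k\sigma^2$, where $C=C(q,\delta)$.*

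Finally, the upper bounds carry over to the unrelaxed model.

**Proposition 2.9.** *For (1.3), put $W=I$, $\Phi=AD$, $r=w$ and $\hat z=D^*\hat x$, and restrict $z$ and the supremum defining $\mathcal N_S$ to the range of $D^*$. Under the $\ell_q$ D-NSP with $\gamma<1$, Theorem 2.2 holds with $f=\theta$. Theorems 2.3(a) and 2.6(a) hold after deleting the restrictions on $\rho$ and the terms containing $\rho$.*

## 3 Technical lemmas

The first lemma records the elimination of $\tilde x$.

**Lemma 3.1.** *Relations (2.1) and (2.2) hold. Moreover,*

$$x(z)-x=(I+A^*A/\rho)^{-1}\big(D(z-\theta)+A^*w/\rho\big),\tag{3.1}$$

$$\|\Phi u\|_2^2=\min_h\{\|Ah\|_2^2+\rho\|D^*h-u\|_2^2\}\le\rho\|u\|_2^2,\tag{3.2}$$

$$\Phi^*\big(r-\Phi(z-\theta)\big)=\rho\big(D^*x(z)-z\big).\tag{3.3}$$

**Lemma 3.2.** *The $\ell_q$ D-NSP with constants $\beta_0$ and $\gamma_0<1$ implies the relaxed NSP with $\gamma=(1+\gamma_0)/2$ and $\beta=\beta_0+C(q,\gamma_0)(p/k)^{1/q-1/2}\rho^{-1/2}$.*

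The next lemma is a robust frame version of the theorem of Zhang and Li [7]. Its proof adapts their argument and the sparse convex decomposition of Cai and Zhang [15].

**Lemma 3.3.** *If $\delta_{2k}\le\delta$ and $d=\delta^*(q)-\delta>0$, the relaxed NSP holds with*

$$\gamma=(1+d/4)^{-1/2},\qquad\beta=\frac8d\Big(1+\frac{1+\|A\|^2}\rho\Big)^{1/2}.$$

*The $\ell_q$ D-NSP holds with the same $\gamma$ and with $\beta=8/d$.*

**Lemma 3.4.** *Assume the relaxed NSP. For $v\in\mathbb R^p$ and $|S|\le k$, let $X=\|\Phi v\|_2$ and $Z=k^{1/2-1/q}\|v_{S^c}\|_q$. Then*

$$\|v\|_s\le2^{\frac1s}k^{\frac1s-\frac12}(\beta X+Z),\qquad q\le s\le2.$$

The last lemma is in the spirit of the verification of null consistency in [9].

**Lemma 3.5.** *Let $w\sim N(0,\sigma^2I)$, $\max_i\|AD_i\|_2^2\le2$, $1\le j\le p$ and $t=2\sigma\sqrt{\log(ep/j)}$. If $\kappa\lambda\ge4t^{2-q}$, then for each fixed $S$ and each $y\ge0$,*

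$$\mathbb P\big(\mathcal N_S>16\sigma^2(|S|+j+y)\big)\le e^{-y}.$$

## 4 Proofs

Write $\Lambda=\lambda k^{1-q/2}=(k\tau^2)^{1-q/2}$. With $X,Z$ as in Lemma 3.4, we repeatedly use

$$\lambda\|v_{S^c}\|_q^q=\Lambda Z^q,\qquad k^{\frac12-\frac1q}(U/\lambda)^{\frac1q}=(U/\Lambda)^{\frac1q}=\sqrt U\Big(\frac U{k\tau^2}\Big)^{\frac1q-\frac12}.\tag{4.1}$$

**The proof of Theorem 2.2.** Put $v=z-f$, $H=\|v_S\|_2$ and $B=B_S(f)$. By (2.1),

$$G(z)-G(f)=\tfrac12X^2-\langle r+\Phi(\theta-f),\Phi v\rangle+\lambda(\|z\|_q^q-\|f\|_q^q).\tag{4.2}$$

For real $s\ne0$ and $t$,

$$|s|^q-|s+t|^q\le\min\{|t|^q,\ |s|^{q-1}|t|\}.$$

The first bound is subadditivity. The second is clear if $|t|\ge|s|$, and otherwise follows from $(1-|t/s|)^q\ge1-|t/s|$. For $s=0$ the left side is nonpositive. Using these facts on $S$ and subadditivity on $S^c$, we obtain

$$\lambda(\|f\|_q^q-\|z\|_q^q)\le\min\{\Lambda H^q,BH\}-\Lambda Z^q+2\lambda\|f_{S^c}\|_q^q.$$

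The inner product in (4.2) is at most $\mathcal N_S+\kappa\Lambda Z^q+2\|\Phi(\theta-f)\|_2^2+X^2/4$. Therefore

$$\tfrac14X^2+(1-\kappa)\Lambda Z^q\le U+\min\{\Lambda H^q,BH\},\qquad H\le\beta X+\gamma Z.\tag{4.3}$$

By Lemma 3.4 it suffices to bound $\beta X+Z$. Define $\gamma_1\in(\gamma,1)$ by $\gamma_1^q=(1+\gamma^q)/2$.

Suppose first that $\beta X\le(\gamma_1-\gamma)Z$. Then $H\le\gamma_1Z$. Since $1-\kappa-\gamma_1^q\ge(1-\gamma^q)/4$, (4.3) gives $\Lambda Z^q\le CU$. Hence $\beta X+Z\le2Z\le C(U/\Lambda)^{1/q}$.

Otherwise $H\le\beta X+Z\le C\beta X$. By (4.3), either $X^2\le8U$ or

$$X^2\le C\min\{\Lambda\beta^qX^q,\ \beta BX\}.$$

Thus $\beta X\le C\beta\sqrt U+C\min\{(\beta^2\Lambda)^{1/(2-q)},\beta^2B\}$. This proves (2.4). □

**The proof of Theorem 2.3.** Splitting a vector into $\lceil p/(2k)\rceil\le p/k$ blocks of size at most $2k$ shows that $\|A\|^2=\|AD\|^2\le2p/k$. So Lemma 3.3 gives $\beta\le C$. Also $\|A^*w\|_2=\|D^*A^*w\|_2\le\sqrt p\,\eta$, so the last term in (2.2) is at most $\sqrt k\eta$.

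(a) Fix $v$, and define $X,Z$ with $S=T$. We have $W^2=I-W^2AA^*/\rho$ and $\|WA\|\le\sqrt\rho$. Hence, by Lemma 3.4,

$$\begin{aligned}\langle r,\Phi v\rangle&=\langle D^*A^*w,v\rangle-\rho^{-1}\langle WAA^*w,WADv\rangle\\&\le\eta\|v\|_1+\sqrt k\eta X\le(2\beta+1)\sqrt k\eta X+2\sqrt k\eta Z.\end{aligned}$$

We also have $\langle r,\Phi v\rangle\le\varepsilon X\le X^2/16+4\varepsilon^2$. Together these give

$$\langle r,\Phi v\rangle\le\tfrac18X^2+4(2\beta+1)^2k\eta^2+\min\{4\varepsilon^2,\ 2\sqrt k\eta Z\}.$$

The minimum is at most $4\varepsilon^{2-2q}(\sqrt k\eta Z)^q=4\lambda_*\|v_{T^c}\|_q^q$. With $C_0=4/\kappa$ we conclude that $\mathcal N_T\le Ck\eta^2$. Moreover, $\lambda\ge\lambda_*\ge\eta^{2-q}$ implies $\eta\le\tau$.

Apply Theorem 2.2 with $f=\theta$ and $S=T$, and write $Z_0=k^{1/2-1/q}\|\theta_{T^c}\|_q$. Then $U\le Ck\eta^2+2\Lambda Z_0^q$, and

$$\sqrt{\Lambda Z_0^q}=(\sqrt k\tau)^{1-q/2}Z_0^{q/2}\le\sqrt k\tau+Z_0.$$

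Now (2.4), (4.1) and (2.2) give (2.6). If $Z_0=0$, both terms involving $U$ in (2.4) are at most $C\sqrt k\eta$, which gives the second assertion.

(b) The upper bound for $\lambda\ge C_0\lambda_*$ is (2.6). If $\lambda\le\lambda_*$, then

$$\sqrt k\tau\le\sqrt k\lambda_*^{1/(2-q)}=(\sqrt k\eta)^\omega\varepsilon^{1-\omega}\le\varepsilon\le(\varepsilon^2/\Lambda)^{1/q}.\tag{4.4}$$

Theorem 2.2 with $f=\theta$, $S=\operatorname{supp}\theta$ and $U\le2\varepsilon^2$ then gives the other upper bound.

For a lower bound valid for every $\lambda$, take $A=D=I_{2k}$, $\rho=2$ and $w=0$. Let $x$ have $k$ entries equal to $\tau$ and the others zero. The function $G(z)=\lambda\|z\|_q^q+\frac13\|z-x\|_2^2$ is separable. Comparison with zero in each coordinate gives $\lambda|\hat z_i|^q\le\tau^2/3$, so $|\hat z_i|\le\tau/3$. By (3.1),

$$\operatorname{err}(\lambda)\ge\tfrac49\sqrt k\tau.\tag{4.5}$$

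Now let $\lambda\le c_0\lambda_*$ with $c_0=\delta/24$. Take $n=p=\lceil2k/\delta\rceil\le3k/\delta$, $D=I$, $x=0$ and any $\rho\ge p/k$. Put $v=n^{-1/2}(1,\dots,1)$ and

$$A=I-(1-s)vv^*,\qquad w=\varepsilon v,\qquad\text{where }\ \lambda n^{1-q/2}(\varepsilon/s)^q=\varepsilon^2/8.$$

Then $s^q=8(\lambda/\lambda_*)(n/k)^{1-q/2}(\sqrt k\eta/\varepsilon)^q$, so $0<s\le\sqrt k\eta/\varepsilon\le1$. Consequently $\|A^*w\|_\infty=s\varepsilon/\sqrt n\le\eta$. The identity $\|Au\|_2^2=\|u\|_2^2-(1-s^2)\langle u,v\rangle^2$ gives $\delta_{2k}\le2k/n\le\delta$.

At $y=(\varepsilon/s)v$ we have $F(y,y)=\varepsilon^2/8$. Therefore $\|A\hat x-w\|_2\le\varepsilon/2$, and $s\langle v,\hat x\rangle=\langle v,A\hat x\rangle\ge\varepsilon/2$. It follows that

$$\|\hat x-x\|_2\ge\frac\varepsilon{2s}\ge c(\varepsilon^2/\Lambda)^{1/q}.\tag{4.6}$$

A direct sum with a wide matrix satisfying $\delta_{2k}\le\delta$ gives an underdetermined example, since the problem separates.

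For the infimum, use (4.5) when $\lambda>c_0\lambda_*$, and (4.4) with (4.6) otherwise. The choice $\lambda=C_0\lambda_*$ attains the resulting order.

(c) We use a matrix of the type introduced in [8]. Let $N=\lceil ka^{-q}\rceil-1$. Let $v$ have $k$ entries equal to $1$, on a set $T$, and $N$ entries equal to $a$. Put $A=\sqrt{1+\delta}\,(I-vv^*/\|v\|_2^2)$. For large $k$ and every $2k$-sparse unit vector $u$,

$$1\ge\frac{\|Au\|_2^2}{1+\delta}\ge1-\frac{k+ka^2}{k+Na^2}.$$

By the equation defining $a$, the right side tends to $\omega a^2=(1-\delta^*)/(1+\delta^*)$ as $k\to\infty$. Hence $\delta_{2k}\le\delta$ for large $k$.

Take $x=tv_T$ and $w=0$. Comparison with $\tilde x=z=-tv_{T^c}$ gives $F(\hat x,\hat z)\le\lambda t^qNa^q$. So $\|\hat z/t\|_q^q\le Na^q<k=\|v_T\|_q^q$, and $\|\hat z-x\|_2/t$ is bounded away from zero. Also $\rho\|\hat x-\hat z\|_2^2\le2\lambda kt^q$. Thus $\|\hat x-x\|_2\to\infty$ as $t\to\infty$. □

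**The proof of Theorem 2.6.** Lemma 3.3 gives $\beta\le C$. Choose $C_0\ge1$ so that Lemma 3.5 applies. Let $S=\{i:|\theta_i|>\tau\}$.

(a) Put $R=\sum_{i\notin S}\min\{\rho\theta_i^2,\lambda|\theta_i|^q\}$. The hypothesis gives $|S|\le k$ and $R\le k\tau^2$. Obtain $f$ from $\theta$ by setting to zero those entries outside $S$ for which $\rho\theta_i^2<\lambda|\theta_i|^q$. Then $\|\theta-f\|_2^2\le R$, and (3.2) gives $U\le\mathcal N_S+2R$.

Let $U_0=\sigma^2(|S|+j)+R\le3k\tau^2$. Lemma 3.5 yields $\mathbb P(U>16U_0(1+y))\le e^{-y}$. Hence $\mathbb EU\le CU_0$ and $\mathbb EU^{2/q}\le CU_0^{2/q}$. Squaring (2.4) and using (4.1), we get

$$\mathbb E\|\hat z-f\|_{(k)}^2\le C\big(B_S(\theta)^2+\sigma^2(|S|+j)+R\big).\tag{4.7}$$

For $i\in S$,

$$\sigma^2+\lambda^2|\theta_i|^{2q-2}\le2\tau^2\le2\min\{\theta_i^2,\lambda|\theta_i|^q\}.$$

For $i\notin S$ with $\theta_i\ne0$, we have $\theta_i^2\le\lambda|\theta_i|^q\le\lambda^2|\theta_i|^{2q-2}$. So (4.7) implies the first assertion. The second follows from (2.2) and $\mathbb E\|A^*w\|_2^2=\sigma^2\sum_i\|AD_i\|_2^2\le2n\sigma^2$.

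(b) Put $u=\hat z-\theta$ and $T=\operatorname{supp}\theta$. Repeat the argument with $f=\theta_S$ and $R=\Gamma\|\theta_{S^c}\|_2^2\le\Gamma k\tau^2$. As $\theta_{S^c}$ is $k$-sparse, $\|\theta_{S^c}\|_{(k)}=\|\theta_{S^c}\|_2$. We obtain

$$\mathbb E\|u\|_{(k)}^2\le C(\mathcal R(\theta)+j\sigma^2).\tag{4.8}$$

For the lower bound, let $\zeta=\Phi^*r=D^*A^*W^2w$. Since $W^2\succeq I/2$, each $\zeta_i$ is a centered Gaussian with standard deviation at least $c_1\sigma$, where $c_1=\frac12\sqrt{(1-\delta)/\Gamma}$. For $i\in T$, the event

$$\Omega_i=\{\operatorname{sgn}(\theta_i)\zeta_i\le-c_1\sigma\}$$

therefore has probability at least $0.15$.

If $|u_i|\le|\theta_i|/2$, then $\hat z_i$ has the sign of $\theta_i$ and $0<|\hat z_i|\le\frac32|\theta_i|$. In that case, on $\Omega_i$, the equation $\partial_iG(\hat z)=0$ gives

$$\operatorname{sgn}(\theta_i)(\Phi^*\Phi u)_i=\operatorname{sgn}(\theta_i)\zeta_i-q\lambda|\hat z_i|^{q-1}\le-c_1\sigma-\tfrac{2q}3\lambda|\theta_i|^{q-1}.$$

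If $|u_i|>|\theta_i|/2$, then $\theta_i^2\le4u_i^2$. In both cases,

$$\mathbf 1_{\Omega_i}\min\{\theta_i^2,\sigma^2+\lambda^2|\theta_i|^{2q-2}\}\le C\big(u_i^2+(\Phi^*\Phi u)_i^2\big).\tag{4.9}$$

Splitting $u$ into blocks of size $k$ in decreasing order of magnitude gives

$$\|(\Phi^*\Phi u)_T\|_2\le\sqrt\Gamma\|\Phi u\|_2\le\Gamma\big(\|u\|_2+\|u\|_1/\sqrt k\big).$$

By Hölder's inequality, $\|u\|_1\le\|u\|_2^{1-\omega}\|u\|_q^\omega$. Hence both $\|u\|_2$ and $\|u\|_1/\sqrt k$ are at most $\|u\|_2^{1-\omega}\|u\|_{(k)}^\omega$. Sum (4.9) over $T$, take expectations, and use Hölder's inequality with (4.8):

$$\mathcal R(\theta)\le C\big(\mathbb E\|u\|_2^2\big)^{1-\omega}\big(\mathcal R(\theta)+j\sigma^2\big)^\omega.$$

Since $\omega<1$, this proves (2.7). □

**The proof of Theorem 2.8.** (a) Here $C'$ denotes constants depending only on $q,\beta,\gamma,\rho,K$. Let $d_l=\|x^l-x^{l-1}\|_2$. The function $F(\cdot,z)$ is $\rho$-strongly convex, so

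$$G(z^l)\le G(z^{l-1})-\tfrac\rho2d_l^2.$$

Theorem 2.2 with $f=\theta$, $S=T$ and $\Delta=Kk\tau^2$ thus gives, for every $l$,

$$\lambda\|z^l-\theta\|_q^q\le C'k\tau^2.\tag{4.10}$$

By (4.2), $G(\theta)-G(z^l)\le\mathcal N_T+2\lambda\|z^l-\theta\|_q^q\le C'k\tau^2$. Summing the decrements shows that the selected index has $d_l^2\le C'k\tau^2/J$.

For that index, put $y=D^*x^{l-1}$ and $g=\rho(y-z^l)$. The number $z_i^l$ minimizes $\lambda|t|^q+\frac\rho2(y_i-t)^2$. Comparison with $t=y_i$ gives $\frac\rho2|y_i-z_i^l|^2\le\lambda|y_i-z_i^l|^q$, so $\|g\|_\infty\le C'\tau$. Where $z_i^l\ne0$, stationarity gives $g_i=q\lambda\operatorname{sgn}(z_i^l)|z_i^l|^{q-1}$.

Let $M\ge1$ be a constant to be fixed, and set

$$S=\{i:|\theta_i|\ge M\tau\},\quad \xi=\theta-\theta_S,\quad v=z^l-\theta_S,\quad B=B_S(\theta).$$

Define $X,Z$ as in Lemma 3.4 relative to the set $T$, and let $Y=\Lambda Z^q=\lambda\|z^l_{T^c}\|_q^q$. By (4.1), $Z^2=Y(Y/(k\tau^2))^{2/q-1}$. Hence (4.10) and Lemma 3.4 give

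$$Z^2\le C'Y,\qquad\|v\|_2^2\le4\beta^2X^2+4Z^2\le C'(X^2+Y),\tag{4.11}$$

with constants independent of $M$.

For $i\notin S$ we have $g_iv_i=q\lambda|z_i^l|^q$. For $i\in S$ with $|v_i|\le|\theta_i|/2$ we have $|g_i|\le2\lambda|\theta_i|^{q-1}$. For the other $i\in S$ we have $|v_i|>M\tau/2$, so $|g_iv_i|\le C'v_i^2/M$. Therefore

$$\langle g,v\rangle\ge qY-2B\|v\|_2-C'\|v\|_2^2/M.$$

By (3.3), $g+\rho D^*(x^l-x^{l-1})=\Phi^*(r+\Phi\xi-\Phi v)$. Take the inner product with $v$, and use the definition of $\mathcal N_T$, (3.2) and $\kappa\le q/4$. This yields

$$\tfrac{3q}4(X^2+Y)\le\mathcal N_T+2\rho\|\xi\|_2^2+(2B+\rho d_l)\|v\|_2+C'\|v\|_2^2/M.$$

Fix $M=M(q,\beta,\gamma,\rho,K)$ large. By (4.11) and Young's inequality,

$$X^2+Y\le\tfrac2q\mathcal N_T+C'R,\qquad R=\|\xi\|_2^2+B^2+d_l^2.$$

If $Y\le4\mathcal N_T/q$, then $\mathcal N_T\le k\tau^2$ gives $Z^2\le C(q)\mathcal N_T$. Otherwise $Y\le C'R$, and so $Z^2\le C'R$. In either case, (4.11) yields

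$$\|z^l-\theta\|_2^2=\|v-\xi\|_2^2\le C(q)(1+\beta^2)\mathcal N_T+C'R.$$

Finally, the definition of $S$ gives $\|\xi\|_2^2+B^2\le M^{4-2q}\sum_i\min\{\theta_i^2,\lambda^2|\theta_i|^{2q-2}\}$.

(b) The equation defining $a$ gives

$$\frac1{\delta^*(q)}=\frac{1+2a^{2-q}-a^2}{1+a^2}\le\frac{1+2a-a^2}{1+a^2}\le\sqrt2.$$

So Lemma 3.3 applies for both exponents $q$ and $1$. For $C_0$ large, Lemma 3.5 with $j=y=k$ shows that both noise levels are at most $48k\sigma^2\le k\tau^2$, with probability at least $1-2e^{-k}$.

On this event, Theorem 2.2 shows that the convex solution $\tilde z$ obeys $\|\tilde z-\theta\|_2\le C\sqrt k\tau$. The vector $u=z^0-\theta$ is $2k$-sparse, and $\|u\|_2\le2\|\tilde z-\theta\|_2$. By (4.2), (3.2) and the definition of $\mathcal N_T$ applied to $-u$,

$$G(z^0)-G(\theta)\le\rho\|u\|_2^2+\mathcal N_T+2\lambda\|u\|_q^q\le C\rho k\tau^2.$$

□

**The proof of Proposition 2.9.** On the range of $D^*$, the objective of (1.3) has the form (2.1), and $\|\hat x-x\|_2=\|\hat z-\theta\|_2$. When $f=\theta$, the proofs of Theorems 2.2 and 2.3(a) need (2.3) and Lemma 3.4 only for vectors in this range. There (2.3) is the $\ell_q$ D-NSP, which Lemma 3.3 supplies under the D-RIP. In the proof of Theorem 2.3(a), the term containing $\rho^{-1}$ is absent. In the proof of Theorem 2.6(a), take $f=\theta$ and $R=\lambda\|\theta_{S^c}\|_q^q$. Lemma 3.5 applies because its proof uses only $\|W\|\le1$. □

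**The proof of Lemma 3.1.** Since $DD^*=I$,

$$\|D^*\tilde x-z\|_2^2=\|\tilde x-Dz\|_2^2+\|z-D^*Dz\|_2^2.$$

The normal equation $A^*(A\tilde x-b)+\rho(\tilde x-Dz)=0$ gives (3.1), and hence (2.2). The ridge identity $\min_y\{\|Ay+e\|_2^2+\rho\|y\|_2^2\}=\|We\|_2^2$ gives (2.1) with $e=ADz-b$, and the equality in (3.2) with $e=ADu$. The inequality in (3.2) follows by taking $h=0$. Differentiating the minimized quadratic part of $F$ with respect to $z$ gives (3.3). □

**The proof of Lemma 3.2.** Let $h$ attain the minimum in (3.2), and put $e=D^*h-u$. Then $\|Ah\|_2\le\|\Phi u\|_2$ and $\|e\|_2\le\|\Phi u\|_2/\sqrt\rho$. The $\ell_q$ D-NSP gives

$$\|u_T\|_2\le\|e\|_2+\beta_0\|Ah\|_2+\gamma_0k^{\frac12-\frac1q}\big(\|u_{T^c}\|_q^q+\|e\|_q^q\big)^{1/q}.$$

By convexity, $(s^q+t^q)^{1/q}\le\vartheta^{1-1/q}s+(1-\vartheta)^{1-1/q}t$ for $s,t\ge0$ and $0<\vartheta<1$. Choose $\vartheta$ with $\gamma_0\vartheta^{1-1/q}\le\gamma$, and use $\|e\|_q\le p^{1/q-1/2}\|e\|_2$. □

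**The proof of Lemma 3.3.** We complete the frame, as is customary in D-RIP arguments, by setting $\bar Au=(ADu,\ u-D^*Du)$. Then

$$\|\bar Au\|_2^2-\|u\|_2^2=\|ADu\|_2^2-\|Du\|_2^2.$$

So $\bar A$ has ordinary restricted isometry constant at most $\delta$ at order $2k$. Also $\|\bar AD^*h\|_2=\|Ah\|_2$ and $\|\bar Au\|_2^2\le(1+(1+\|A\|^2)/\rho)\|\Phi u\|_2^2$. It therefore suffices to prove (2.3) with $\bar A$ in place of $\Phi$ and $\beta=8/d$. We may take $T$ to index the $k$ largest entries of $u$.

Write $y=u_T$, $v=u_{T^c}$ and $H=\|y\|_2$. We may assume $H>\gamma k^{1/2-1/q}\|v\|_q$. Put $\alpha=H/(\gamma\sqrt k)$ and $\pi_i=(|v_i|/\alpha)^q$. Then $0\le\pi_i\le1$ and $\sum_i\pi_i\le k$. The polytope defined by these constraints has $0$–$1$ vertices. Hence there is a random set $L\subseteq\operatorname{supp}v$ with $|L|\le k$ and $\mathbb P(i\in L)=\pi_i$.

Let $V_i=v_i/\pi_i$ on $L$ and $V_i=0$ elsewhere, and let $V'$ be an independent copy of $V$. Then

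$$\mathbb EV=v,\qquad P:=\mathbb E\|V\|_2^2=\alpha^q\sum_i|v_i|^{2-q}\le k\alpha^2=(1+d/4)H^2.$$

Set $\mu=a^q$. The weighted AM–GM inequality gives $s^{2-q}\le(1-\omega)\mu^{-1}s^2+\omega a^2\mu^{-2}s^q$ for $s\ge0$. Summing over $s=|v_i|/\alpha$, we get

$$\mu^2P\le\mu(1-\omega)\|v\|_2^2+\omega a^2k\alpha^2.\tag{4.12}$$

The definitions of $a$ and $\delta^*$ give

$$1-\omega a^2=\mu(1+\omega)=\frac{2\delta^*}{1+\delta^*}.\tag{4.13}$$

Consider

$$Q=\mathbb E\|\bar A(y+\mu V)\|_2^2-\omega^2\mathbb E\|\bar A(a^2y-\mu V)\|_2^2-\tfrac12\mu^2(1-\omega^2)\mathbb E\|\bar A(V-V')\|_2^2.$$

The variance terms cancel, which leaves $\|\bar A(y+\mu v)\|_2^2-\omega^2\|\bar A(a^2y-\mu v)\|_2^2$. Factoring this difference and using (4.13), we find

$$\begin{aligned}Q&=(1-\omega a^2)\,\mathbb E\big\langle\bar Au,\ \bar A\big((1+\omega a^2)y+\mu(1-\omega)V\big)\big\rangle\\&\le\|\bar Au\|_2\sqrt{2(4H^2+P)}\le4H\|\bar Au\|_2.\end{aligned}$$

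On the other hand, the three vectors in the definition of $Q$ are $2k$-sparse. By the RIP, (4.13) and (4.12), in this order,

$$\begin{aligned}Q&\ge(1-\delta)(H^2+\mu^2P)-(1+\delta^*)\big[\omega^2a^4H^2+\mu^2P-\mu^2(1-\omega^2)\|v\|_2^2\big]\\&\ge dH^2+2\delta^*\big[\omega a^2H^2+\mu(1-\omega)\|v\|_2^2-\mu^2P\big]\\&\ge dH^2-2\delta^*\omega a^2(k\alpha^2-H^2)\ge dH^2/2.\end{aligned}$$

Thus $H\le(8/d)\|\bar Au\|_2$. □

**The proof of Lemma 3.4.** Let $T$ index the $k$ largest entries of $v$, and put $R=\beta X+Z$. Since $\|v_{T^c}\|_q\le\|v_{S^c}\|_q$, (2.3) gives $\|v_T\|_2\le R$. Hence $\|v_{T^c}\|_\infty\le R/\sqrt k$. Also $\|v_{T^c}\|_q^q\le k^{1-q/2}R^q$. For $q\le s\le2$, each of $\|v_T\|_s^s$ and $\|v_{T^c}\|_s^s$ is therefore at most $k^{1-s/2}R^s$. □

**The proof of Lemma 3.5.** The case $\sigma=0$ is trivial. Otherwise, put $\Psi=WAD$ and $\tilde w=Ww$. Let $P_L$ be the orthogonal projection onto the span of the columns $\Psi_i$ with $i\in S\cup L$. Define

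$$\nu=\max_{L\subseteq S^c}\big\{\|P_L\tilde w\|_2^2-t^2|L|\big\}.$$

We first show that $\mathcal N_S\le4\nu$. Fix $v$, and let $L_0=\{i\notin S:|v_i|>t\}$. Among the sets with $L_0\subseteq L\subseteq S^c$, choose one maximizing $\|P_L\tilde w\|_2^2-2t^2|L|$. Then

$$\|P_L\tilde w\|_2^2-2t^2|L|\ge-2t^2|L_0|,\qquad\|P_L\tilde w\|_2^2-t^2|L|\le\nu.$$

It follows that $\|P_L\tilde w\|_2^2\le2\nu+2t^2|L_0|$.

Adding an index $i\notin S\cup L$ increases $\|P_L\tilde w\|_2^2$ by at most $2t^2$. Therefore $|\langle(I-P_L)\tilde w,\Psi_i\rangle|\le\sqrt2\,t\|\Psi_i\|_2\le2t$. Since $|v_i|\le t$ for these indices,

$$\begin{aligned}\langle r,\Phi v\rangle=\langle\tilde w,\Psi v\rangle&\le\tfrac18\|\Psi v\|_2^2+2\|P_L\tilde w\|_2^2+2t\sum_{i\notin S\cup L}|v_i|\\&\le\tfrac18\|\Phi v\|_2^2+4\nu+4t^{2-q}\|v_{S^c}\|_q^q.\end{aligned}$$

This proves $\mathcal N_S\le4\nu$.

The matrix $P_LW$ has norm at most one and rank at most $|S|+|L|$. Hence $\mathbb E\exp(\|P_L\tilde w\|_2^2/(4\sigma^2))\le2^{(|S|+|L|)/2}$. Summing over $L$ gives

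$$\mathbb Ee^{\nu/(4\sigma^2)}\le2^{|S|/2}\Big(1+\frac{\sqrt2\,j}{ep}\Big)^p\le e^{|S|+j}.$$

Markov's inequality completes the proof. □

## References

[1] Huang J, Zhang F, Liu X, Wang J. Analysis non-sparse recovery for non-convex relaxed $\ell_q$ minimization. Optimization Online, 2021.

[2] Candès E J, Eldar Y C, Needell D, Randall P. Compressed sensing with coherent and redundant dictionaries. Applied and Computational Harmonic Analysis, 2011, 31(1): 59-73.

[3] Tan Z, Eldar Y C, Beck A, Nehorai A. Smoothing and decomposition for analysis sparse recovery. IEEE Transactions on Signal Processing, 2014, 62(7): 1762-1774.

[4] Shen Y, Han B, Braverman E. Stable recovery of analysis based approaches. Applied and Computational Harmonic Analysis, 2015, 39(1): 161-172.

[5] Ge H, Wen J, Chen W, et al. Stable sparse recovery with three unconstrained analysis based approaches. Preprint, 2018.

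[6] Zhang R Y. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

[7] Zhang R, Li S. Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization. Applied and Computational Harmonic Analysis, 2019, 47(3): 566-584.

[8] Davies M E, Gribonval R. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. IEEE Transactions on Information Theory, 2009, 55(5): 2203-2214.

[9] Zhang C-H, Zhang T. A general theory of concave regularization for high-dimensional sparse estimation problems. Statistical Science, 2012, 27(4): 576-593.

[10] Hu Y, Li C, Meng K, Qin J, Yang X. Group sparse optimization via $\ell_{p,q}$ regularization. Journal of Machine Learning Research, 2017, 18. arXiv:1601.07779.

[11] Li X, Hu Y, Li C, Yang X, Jiang T. Sparse estimation via $\ell_q$ optimization method in high-dimensional linear regression. arXiv:1911.05073, 2019.

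[12] Feng L, Zhang C-H. Sorted concave penalized regression. Annals of Statistics, 2019, 47(6). arXiv:1712.09941.

[13] Zheng P, Askham T, Brunton S L, Kutz J N, Aravkin A Y. A unified framework for sparse relaxed regularized regression: SR3. IEEE Access, 2019, 7. arXiv:1807.05411.

[14] Bellec P C. The noise barrier and the large signal bias of the Lasso and other convex estimators. Preprint, 2018.

[15] Cai T T, Zhang A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Transactions on Information Theory, 2014, 60(1): 122-132.
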